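\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\Reg}{\textup{Regret}(\textup{MPC})}
\allowdisplaybreaks

\begin{document}
\title{On the Regret of Online LQR Control with Predictions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Li and Li bounded the dynamic regret of model predictive control (MPC) for linear quadratic regulation with time-varying costs and inexact disturbance predictions. We give a short, self-contained proof of their theorem. The offline optimal trajectory is itself a run of the same MPC, provided one entry of each forecast is altered. By linearity, the regret is then the cost that MPC pays on an undisturbed system, initially at rest, when it is given false forecasts. One telescoping inequality bounds this cost. The proof covers every window length, has explicit constants, and removes one of the two decay rates from the original bound.
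\end{abstract}

\section{Introduction}

The subject of this paper is the linear quadratic regulator (LQR) problem
\begin{equation}\label{eq:lqr}
\begin{aligned}
\min_{\mathbf u}\ & J(\mathbf x,\mathbf u):=\sum_{t=1}^{T-1}c_t(x_t,u_t)+x_T^\top Q_Tx_T\\
\text{s.t. }& x_{t+1}=Ax_t+B_uu_t+B_dd_t,
\end{aligned}
\end{equation}
with $x_1$ given and $c_t(x,u)=x^\top Q_tx+u^\top R_tu$. An online controller sees the costs, together with a forecast of the disturbances $d_t$, only $W$ steps ahead. Zhang, Li and Li \cite{ZLL} analyzed model predictive control (MPC) with a suitable terminal cost in this setting. They bounded its dynamic regret by a term exponentially small in $W$ plus a discounted sum of squared prediction errors. For time-invariant costs, see also \cite{Yu20,Yu22}.

The proof in \cite{ZLL} writes the online and offline policies in closed form and compares them gain by gain. It needs a cost difference lemma, contraction of the Riccati map in an invariant metric, perturbation bounds for the feedback and feedforward gains, and an expansion of the closed-loop state in all disturbances and errors. Parts of this scheme recur in \cite{Chen23,Pai26}. A second approach \cite{Lin21,Lin22,SNA} starts from exponentially decaying sensitivity bounds for finite-horizon problems. It reaches more general models, but it has different decay rates and requires a sufficiently long window (and controllability in \cite{Lin21,Lin22}), so those results do not contain the theorem of \cite{ZLL}.

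Our argument is closest in spirit to Lin et al.\ \cite{Lin21,Lin22}, who regard a piece of the optimal trajectory as the solution of a window problem with a different terminal state. We use the dual form of this idea, known from temporal decomposition: a window problem reproduces the long-horizon optimum when its terminal gradient is the optimal costate \cite{SFZZ}, which can be arranged by recentering a quadratic terminal penalty \cite{ZAN}. We also use two other known facts. Regret equals the cost of the deviation from the offline optimum (see, e.g., \cite{FTC}), and a dominating terminal cost makes the MPC value a Lyapunov function \cite{Mayne,ZLL}.

\textbf{Contribution.} We reprove \cite[Theorem~1]{ZLL} for the same controller, under the same assumptions, and in a stronger form. The point is that recentering the terminal cost amounts to altering the last forecast in the window. The online and offline trajectories are therefore two runs of \emph{one} linear controller, and we can subtract them. Everything beyond the window, costs and disturbances alike, turns into a single extra prediction error at lag $W$. No gains are compared, and none of the four tools listed above for \cite{ZLL} is needed. We use only completion of squares, first-order optimality, and the Cauchy--Schwarz and triangle inequalities. The one result we quote is the solvability of the algebraic Riccati equation, which is needed to define the controller.

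\textbf{Notations:} We write $\|x\|$ for the Euclidean norm and $\|x\|_S=(x^\top Sx)^{1/2}$ for $S\succ0$. The extreme eigenvalues of $S$ are $\lambda_{\min}(S)$ and $\lambda_{\max}(S)$. By convention $0^0=1$.

\section{Problem Setup and Preliminaries}

\subsection{Problem Formulation: Online LQR}

Fix an integer $W\ge0$. At time $t$ the controller knows $A,B_u,B_d$, the state $x_t$, and, for $t\le i\le t+W$, the matrices $Q_i,R_i$ and a prediction $d_{i|t}$ of $d_i$. The disturbances and the errors $e_{i|t}:=d_{i|t}-d_i$ are arbitrary. Let $(\mathbf x^*,\mathbf u^*)$ solve \eqref{eq:lqr}, with cost $J^*$. The dynamic regret of a controller with trajectory $(\mathbf x,\mathbf u)$ is $J(\mathbf x,\mathbf u)-J^*$.

\begin{assump}\label{as:stab}
$(A,B_u)$ is stabilizable.
\end{assump}
\begin{assump}\label{as:cost}
All cost matrices obey the known bounds $0\prec Q_{\min}\preceq Q_t\preceq Q_{\max}$ and $0\prec R_{\min}\preceq R_t\preceq R_{\max}$.
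\end{assump}

These are the assumptions of \cite{ZLL}, whose detectability condition follows from $Q_t\succ0$.

\subsection{Preliminaries: The Riccati Map}

To a triple $Q,R,S\succ0$ associate
\begin{gather*}
H=R+B_u^\top SB_u,\qquad K=H^{-1}B_u^\top SA,\\
F_{Q,R}(S)=Q+A^\top SA-K^\top HK .
\end{gather*}
Expanding both sides shows that, for all $x$ and $u$,
\begin{multline}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2+\|Ax+B_uu\|_S^2\\
=x^\top F_{Q,R}(S)\,x+\|u+Kx\|_H^2 .
\end{multline}
Thus $x^\top F_{Q,R}(S)x$ is the minimum over $u$ of the left side. It follows that $F_{Q,R}(S)\succeq Q$, and that $F_{Q,R}(S)$ is monotone in each of $Q,R,S$.

When $(A,B_u)$ is stabilizable and $Q,R\succ0$, the map $F_{Q,R}$ has a unique positive definite fixed point \cite{AM}. Let $P_{\max}$ be the fixed point for $(Q_{\max},R_{\max})$, and put
\begin{gather*}
p=\lambda_{\max}(P_{\max}),\qquad q=\lambda_{\min}(Q_{\min}),\\
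\rho=\sqrt{1-q/p}\in[0,1),\qquad |x|:=\|x\|_{P_{\max}} .
\end{gather*}
If $Q\succeq Q_{\min}$ and $F_{Q,R}(S)\preceq P_{\max}$, then $\|x\|_Q^2\ge(q/p)\|x\|_{F_{Q,R}(S)}^2$. In that case, taking $u=-Kx$ in \eqref{eq:square} gives the usual Lyapunov estimate, also used in \cite{ZLL}:
\begin{equation}\label{eq:decay}
\|(A-B_uK)x\|_S\le\rho\,\|x\|_{F_{Q,R}(S)} .
\end{equation}

\subsection{Preliminaries: Optimal Offline Trajectory}

Suppose we minimize $\sum_{i=t}^{N-1}c_i(x_i,u_i)+\|x_N\|_S^2$ over the inputs, with $x_t$ and the additive disturbances given. Define the costates of a trajectory by
\begin{equation}\label{eq:costate}
\nu_N=Sx_N,\qquad \nu_i=Q_ix_i+A^\top\nu_{i+1}.
\end{equation}
By the chain rule, the gradient of the objective in $u_i$ is $2(R_iu_i+B_u^\top\nu_{i+1})$. The objective is strictly convex in the inputs, so a trajectory is the minimizer if and only if
\begin{equation}\label{eq:stationary}
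R_iu_i+B_u^\top\nu_{i+1}=0,\qquad t\le i<N.
\end{equation}
Let $\nu_1^*,\dots,\nu_T^*$ be the costates of $(\mathbf x^*,\mathbf u^*)$ in \eqref{eq:lqr}. Define
\begin{equation}\label{eq:eta}
\eta_t:=P_{\max}^{-1}\nu_t^*-x_t^*\qquad(1\le t\le T),
\end{equation}
and $\eta_t:=0$ for $t>T$. These vectors will be the alterations of the forecasts.

\begin{prop}[Size of the Offline Solution]\label{prop:offline}
Let $D:=\|x_1\|^2+\sum_{t=1}^{T-1}\|B_dd_t\|^2$. Then
\[
J^*\le\frac{pD}{(1-\rho)^2},\qquad
\sum_{t=1}^T|\eta_t|^2\le\frac{4J^*}{(1-\rho)^2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:offline}.

\section{Model Predictive Control}

For $1\le t\le T$, the end of the window and its terminal weight are
\[
(N_t,S_t):=\begin{cases}
(t+W+1,\,P_{\max}),& t+W<T,\\
(T,\,Q_T),& t+W\ge T.
\end{cases}
\]
Given $t<T$, a state $x$, and a \emph{forecast} $z=(z_t,\dots,z_{N_t-1})$ of arbitrary vectors in the state space, let $\mu_t(x,z)$ be the first input $v_t$ of the solution of
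\begin{equation}\label{eq:window}
\begin{aligned}
\min_{v}\ &\sum_{i=t}^{N_t-1}c_i(y_i,v_i)+\|y_{N_t}\|_{S_t}^2\\
\text{s.t. }& y_t=x,\quad y_{i+1}=Ay_i+B_uv_i+z_i .
\end{aligned}
\end{equation}
The objective is a quadratic form in $(x,z,v)$ that is positive definite in $v$. Hence \emph{$\mu_t$ is linear in $(x,z)$}. The controller of \cite[Algorithm~1]{ZLL} is\footnote{For $t+W\ge T$, the algorithm in \cite{ZLL} can also be read as using the true disturbances. That is the special case $e_{i|t}=0$ for these $t$, and it is covered as well.}
\begin{equation}\label{eq:mpc}
\textup{MPC}:\quad u_t=\mu_t\bigl(x_t,(B_dd_{i|t})_{t\le i<N_t}\bigr).
\end{equation}

The Riccati matrices of the window are $P_{N_t|t}:=S_t$ and $P_{i|t}:=F_{Q_i,R_i}(P_{i+1|t})$ for $t\le i<N_t$. In particular $P_{T|T}=Q_T$. The next inequality limits the harm that a forecast can do when no disturbance arrives.

\begin{prop}[Cost of a False Forecast]\label{prop:energy}
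For all $t<T$, $x$ and $z$, the input $u=\mu_t(x,z)$ satisfies
\begin{multline*}
c_t(x,u)+\|Ax+B_uu\|_{P_{t+1|t+1}}^2-\|x\|_{P_{t|t}}^2\\
\le\Bigl(\sum_{i=t}^{N_t-1}\rho^{i-t}|z_i|\Bigr)^2 .
\end{multline*}
\end{prop}

For $z=0$ this is the classical Lyapunov inequality for MPC. The proof is in Appendix~\ref{app:energy}.

\section{Dynamic Regret Analysis}

We measure the prediction errors by
\[
E:=\sum_{t=1}^{T-1}\sum_{i=t}^{N_t-1}\rho^{i-t}\|B_de_{i|t}\|^2 .
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:stab} and \ref{as:cost}, for every $W\ge0$,
\begin{align}
\Reg&\le\frac{8\rho^{2W}}{(1-\rho)^2}\,J^*+\frac{2p}{1-\rho}\,E\label{eq:main1}\\
&\le\frac{8p\,\rho^{2W}}{(1-\rho)^4}\,D+\frac{2p}{1-\rho}\,E .\label{eq:main2}
\end{align}
\end{theorem}

The bound in \cite{ZLL} involves a second rate,
\[
\gamma=\frac{\lambda_{\max}(A^\top P_{\max}A)}{q+\lambda_{\max}(A^\top P_{\max}A)} .
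\]

\begin{coro}[Theorem 1 of \cite{ZLL}]\label{cor:zll}
With $\alpha_1=8p/(1-\rho)^2$ and $\alpha_2=2p$, which depend only on $A,B_u,Q_{\min},Q_{\max},R_{\max}$,
\begin{align*}
\Reg&\le\alpha_1\Bigl[\frac{\gamma^W+\rho^W}{1-\rho}+\gamma\,\frac{\rho^W-\gamma^W}{\rho-\gamma}\Bigr]^2D\\
&\hspace{-2em}+\alpha_2\Bigl(\frac1{1-\rho}+\frac{\gamma^W}{1-\rho^2}\Bigr)\Bigl(1+\frac{\gamma^W}{1-\rho}\Bigr)E .
\end{align*}
\end{coro}

Indeed, $(\rho^W-\gamma^W)/(\rho-\gamma)$ equals $\sum_{k=0}^{W-1}\rho^k\gamma^{W-1-k}\ge0$, which is also its meaning when $\rho=\gamma$. So the square bracket is at least $\rho^W/(1-\rho)$, the product of the two parentheses is at least $1/(1-\rho)$, and \eqref{eq:main2} applies. In \cite{ZLL} the sums in $D$ and $E$ are written with upper limits $T$ and $t+W$, which can only enlarge them.

\vspace{4pt}
\noindent\textbf{The factor $\gamma$:} This rate comes from the contraction of the Riccati map, and Theorem~\ref{thm:main} shows that it can be dropped. The gain can be large. For the scalar system with $A=2$, $B_u=Q_{\min}=Q_{\max}=1$ and $R_{\max}=r$, we have $1\le p=1+4pr/(r+p)\le1+4r$. Thus $\rho\to0$ as $r\to0$, while $\gamma\ge4/5$.

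\vspace{4pt}
\noindent\textbf{Exact predictions:} When $E=0$, inequality \eqref{eq:main1} says that MPC has competitive ratio at most $1+8\rho^{2W}/(1-\rho)^2$, for every $W\ge0$. Ratios of this form appear in \cite{Yu22} for time-invariant costs, and in \cite{Lin21} for controllable systems with a long window and a terminal constraint.

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textit{\textbf{Step 1: The offline optimum is a run of MPC.}}
For $t\le i<N_t$ put
\[
z_{i|t}^*:=B_dd_i+\mathbf 1\{i=t+W\}\,\eta_{i+1}.
\]
We claim that
\begin{equation}\label{eq:key}
u_t^*=\mu_t(x_t^*,z_{\cdot|t}^*),\qquad 1\le t<T.
\end{equation}
If $t+W\ge T$, the indicator vanishes throughout the window. Then \eqref{eq:window} is the tail of \eqref{eq:lqr}, and the claim holds.

If $t+W<T$, write $N=t+W+1$ and apply the inputs $u_t^*,\dots,u_{N-1}^*$ in \eqref{eq:window}, with initial state $x_t^*$ and forecast $z_{\cdot|t}^*$. The states are $y_i=x_i^*$ for $i<N$, and
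\[
y_N=x_N^*+\eta_N=P_{\max}^{-1}\nu_N^* .
\]
So the terminal costate $P_{\max}y_N$ of the window is $\nu_N^*$. By \eqref{eq:costate}, all its costates are the offline ones. The conditions \eqref{eq:stationary} for the window are therefore among those for \eqref{eq:lqr}, so they hold. This proves \eqref{eq:key}.

\vspace{4pt}
\noindent\textit{\textbf{Step 2: Subtract the two runs.}}
Let $(\mathbf x,\mathbf u)$ be the trajectory of \eqref{eq:mpc}, and set $\tilde x_t=x_t-x_t^*$ and $\tilde u_t=u_t-u_t^*$. By \eqref{eq:key} and the linearity of $\mu_t$,
\[
\tilde x_1=0,\quad \tilde x_{t+1}=A\tilde x_t+B_u\tilde u_t,\quad
\tilde u_t=\mu_t(\tilde x_t,\tilde z_{\cdot|t}),
\]
where
\begin{equation}\label{eq:false}
\tilde z_{i|t}=B_de_{i|t}-\mathbf 1\{i=t+W\}\,\eta_{i+1}.
\end{equation}
For every real $s$, the pair $(\mathbf x^*+s\tilde{\mathbf x},\mathbf u^*+s\tilde{\mathbf u})$ is feasible for \eqref{eq:lqr}. Its cost is a quadratic in $s$ that is minimal at $s=0$, so it equals $J^*+s^2J(\tilde{\mathbf x},\tilde{\mathbf u})$. Taking $s=1$ gives
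\[
\Reg=J(\tilde{\mathbf x},\tilde{\mathbf u}).
\]

\vspace{4pt}
\noindent\textit{\textbf{Step 3: Telescope.}}
Apply Proposition~\ref{prop:energy} to $(\tilde x_t,\tilde z_{\cdot|t})$ and sum over $t$. Since $\tilde x_1=0$ and $P_{T|T}=Q_T$,
\[
J(\tilde{\mathbf x},\tilde{\mathbf u})\le\sum_{t=1}^{T-1}\Bigl(\sum_{i=t}^{N_t-1}\rho^{i-t}|\tilde z_{i|t}|\Bigr)^2 .
\]
By \eqref{eq:false}, the inner sum is at most $\rho^W|\eta_{t+W+1}|+\sum_i\rho^{i-t}|B_de_{i|t}|$. Using $(a+b)^2\le2a^2+2b^2$, Cauchy--Schwarz and $|\cdot|^2\le p\|\cdot\|^2$, its square is at most
\[
2\rho^{2W}|\eta_{t+W+1}|^2+\frac{2p}{1-\rho}\sum_{i=t}^{N_t-1}\rho^{i-t}\|B_de_{i|t}\|^2 .
\]
Summing over $t$ and applying Proposition~\ref{prop:offline} gives \eqref{eq:main1} and \eqref{eq:main2}. \hfill$\square$

\section{Conclusion}

For the MPC of \cite{ZLL}, ignorance of the future beyond the window is equivalent to one additional prediction error at its end. Both parts of the regret bound therefore follow from a single estimate on the response to false forecasts, and they share the decay rate $\rho$. The argument relies on the linearity of the control law in the forecast. It does not apply as it stands to constraints or to inexact predictions of $Q_t$ and $R_t$, for which see \cite{Lin22}.

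\appendices

\section{Proof of Proposition \ref{prop:offline}}\label{app:offline}

Let $K$ be the gain of the triple $(Q_{\max},R_{\max},P_{\max})$, and let $L=A-B_uK$. By \eqref{eq:square}, \eqref{eq:decay} and Assumption~\ref{as:cost}, every $y$ satisfies
\begin{equation}\label{eq:fixed}
c_t(y,-Ky)\le|y|^2,\quad \|y\|_{Q_T}\le|y|,\quad |Ly|\le\rho|y| .
\end{equation}
We use the following remark twice. If two finite nonnegative sequences satisfy $a_1\le b_1$ and $a_{k+1}\le\rho a_k+b_{k+1}$, the triangle inequality gives $\|a\|\le\rho\|a\|+\|b\|$, so
\begin{equation}\label{eq:sum}
\textstyle\sum_ka_k^2\le(1-\rho)^{-2}\sum_kb_k^2 .
\end{equation}

\emph{The cost.} Under the feedback $u=-Kx$, the states in \eqref{eq:lqr} are $y_1=x_1$ and $y_{t+1}=Ly_t+B_dd_t$. Thus $|y_{t+1}|\le\rho|y_t|+|B_dd_t|$, and \eqref{eq:fixed} and \eqref{eq:sum} give
\[
J^*\le\sum_{t=1}^T|y_t|^2\le\frac{pD}{(1-\rho)^2}.
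\]

\emph{The costates.} Put $\xi_t=P_{\max}^{-1}\nu_t^*$. Let $c_t^*=c_t(x_t^*,u_t^*)$ for $t<T$ and $c_T^*=\|x_T^*\|_{Q_T}^2$, so that $\sum_tc_t^*=J^*$. Substituting $A=L+B_uK$ in \eqref{eq:costate} and using \eqref{eq:stationary}, we get, for $t<T$,
\[
\nu_t^*=Q_tx_t^*-K^\top R_tu_t^*+L^\top\nu_{t+1}^* .
\]
Multiply by $\xi_t^\top$. Cauchy--Schwarz for the quadratic forms $c_t$ and $|\cdot|^2$, followed by \eqref{eq:fixed}, gives
\begin{align*}
|\xi_t|^2&\le\sqrt{c_t(\xi_t,-K\xi_t)\,c_t^*}+|L\xi_t|\,|\xi_{t+1}|\\
&\le|\xi_t|\bigl(\sqrt{c_t^*}+\rho|\xi_{t+1}|\bigr).
\end{align*}
Similarly $|\xi_T|^2=\xi_T^\top Q_Tx_T^*\le|\xi_T|\sqrt{c_T^*}$. Applying \eqref{eq:sum} backward in time yields $\sum_t|\xi_t|^2\le J^*/(1-\rho)^2$. Also,
\[
\sum_t|x_t^*|^2\le\frac pq\,J^*=\frac{J^*}{1-\rho^2}\le\frac{J^*}{(1-\rho)^2}.
\]
Since $\eta_t=\xi_t-x_t^*$, we have $|\eta_t|^2\le2|\xi_t|^2+2|x_t^*|^2$, and the second bound follows. \hfill$\square$

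\section{Proof of Proposition \ref{prop:energy}}\label{app:energy}

\emph{Moving the window.} Every terminal weight satisfies $S_t\preceq P_{\max}$, and $P_{\max}$ is fixed by $F_{Q_{\max},R_{\max}}$. Monotonicity of $F$ therefore gives $P_{i|t}\preceq P_{\max}$ for all $i$ and $t$. It also gives
\begin{equation}\label{eq:order}
P_{t+1|t+1}\preceq P_{t+1|t}.
\end{equation}
Indeed, if $t+W\ge T$ the two matrices are equal. Otherwise $P_{N_t|t+1}\preceq P_{\max}=P_{N_t|t}$, and we apply the same Riccati maps to both sides, down to index $t+1$.

\emph{The first input.} Fix $t$, write $N=N_t$ and $P_i=P_{i|t}$, and let $H_i,K_i$ belong to the triple $(Q_i,R_i,P_{i+1})$. In \eqref{eq:window}, use $a_i=v_i+K_iy_i$ as the free variables, so that
\[
y_{i+1}=(A-B_uK_i)y_i+B_ua_i+z_i .
\]
Summing \eqref{eq:square} over the window, with $Ay_i+B_uv_i=y_{i+1}-z_i$, turns the objective into
\[
\|x\|_{P_t}^2+\sum_{i=t}^{N-1}\Bigl(\|a_i\|_{H_i}^2+2z_i^\top P_{i+1}y_{i+1}-\|z_i\|_{P_{i+1}}^2\Bigr).
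\]
At the minimizer, replace $a_t$ by $(1+s)a_t$ and keep the other $a_i$. This moves $y_{i+1}$ by $sh_{i+1}$, where $h_{t+1}=B_ua_t$ and $h_{i+1}=(A-B_uK_i)h_i$ for $i>t$. By \eqref{eq:decay} and $B_u^\top P_{t+1}B_u\preceq H_t$,
\[
\|h_{i+1}\|_{P_{i+1}}\le\rho^{i-t}\|a_t\|_{H_t}.
\]
The derivative of the objective at $s=0$ vanishes. Since $P_{i+1}\preceq P_{\max}$, this gives
\[
\|a_t\|_{H_t}^2=-\sum_{i=t}^{N-1}z_i^\top P_{i+1}h_{i+1}
\le\|a_t\|_{H_t}\sum_{i=t}^{N-1}\rho^{i-t}|z_i| ,
\]
so $\|a_t\|_{H_t}\le\sum_i\rho^{i-t}|z_i|$. Finally, $a_t=u+K_tx$, and \eqref{eq:square} reads
\[
c_t(x,u)+\|Ax+B_uu\|_{P_{t+1|t}}^2-\|x\|_{P_{t|t}}^2=\|a_t\|_{H_t}^2 .
\]
Together with \eqref{eq:order}, this proves the proposition. \hfill$\square$

\end{document}
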